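# A short proof of the Simon–Titus characterization of local Pareto optima

Claude

*Autonomous unpublished manuscript*

*Simon and Titus showed that an interior state of a smooth exchange economy is a local Pareto optimum exactly when a positive combination of the p utilities is critical there and one person's utility is locally maximal on the intersection of the other persons' indifference surfaces. We prove this by maximizing one utility over one compact set, with no change of coordinates, implicit function theorem or variational principle. We assume that the utilities are C¹ and that any p−1 of their differentials are independent at the state, which is automatic under the exchange axioms. For C² utilities, their second-order test at non-degenerate states follows. An example shows that their corresponding statement for trade optima can fail at a degenerate state.*

## 1. Introduction

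The central result of Simon and Titus (1975), their Theorem 7, reduces the local optimization of $p$ utility functions to the maximization of one of them on a submanifold. It needs no convexity, and it covers the degenerate states that escape the second derivative test of Smale (1973). Their proof takes $p-1$ utilities as coordinates, chooses an adapted Riemannian metric, slices a neighborhood, and classifies the regions into which the indifference surfaces cut each slice. The classification rests on a lemma about simplices whose proof is omitted.

Two shorter routes are available. One keeps those coordinates and observes that the remaining utility decreases in each of them. This is a standard argument for active constraints, and it rests on the inverse function theorem.

The other route is through the identifiable sets studied by Drusvyatskiy and Lewis (2014). Lewis and Tian (2022, Theorem 2.6 and Corollary 2.7) prove, in any complete metric space, that at a point of zero slope the local minimality of a lower semicontinuous function can be tested on an identifiable set. They apply the principle of Ekeland (1974) to each term of a sequence, first near a local minimizer and then, by perturbing the function, in general. Their result can be specialized to give the sufficiency half of Theorem 7, and it is the closest earlier work that we know.

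Our proof needs neither the coordinates nor this machinery. We exhibit one compact set, contained in the states at which nobody has lost, on which any other person's surplus can be passed to a chosen person. We then maximize that person's utility on it. Beyond linear algebra and the definition of the derivative, the only tool is that a continuous function on a compact set has a maximum.

The ingredients have a history. Passing on a surplus is a classical device of welfare economics. Weighing distance against gain, as our set does, goes back to Bishop and Phelps (1963) and Ekeland (1974), and is also the mechanism of Lewis and Tian. McShane (1973) replaced the implicit function theorem by an extremum on a compact set in proving the multiplier rule. What we add is the choice of set that reduces the argument to a single maximization.

Section 2 fixes the model, and section 3 gives the first-order condition. In section 4 we prove Theorem 7 of Simon and Titus and deduce their Theorem 8. In section 5 we deduce their Theorem 10. Section 6 has two examples. The first shows that our independence hypothesis cannot be replaced by a rank condition. The second shows that their Theorem 9 and Corollary 2, on trade optima, are false as stated. No result of their paper is used.

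## 2. Economic systems and their optima

With $p\ge2$ persons, $c\ge2$ commodities and a positive vector $a$ of total resources, the *state space* is

$$\Omega=\{(x^1,\dots,x^p)\in(\overline{\mathbf R}{}^c_+)^p \mid x^1+\dots+x^p=a\}.$$

We regard its interior as an open set in a real vector space of dimension $c(p-1)$. The *utility mapping* $u=(u_1,\dots,u_p):\Omega\to\mathbf R^p$ is $C^n$, with $n\ge1$.

A state $y$ is *preferred* to $x$ if $u_i(y)\ge u_i(x)$ for all $i$ and $u(y)\ne u(x)$. We call $x$ a *local Pareto optimum* (LPO) if some neighborhood of $x$ contains no state preferred to it.

A *trade curve* from $x$ is a continuous, piecewise $C^n$ map $\gamma:[0,\varepsilon)\to\Omega$ with $\gamma(0)=x$ and with $\gamma(t)$ preferred to $\gamma(s)$ whenever $s<t$. It is *directed* if it is $C^1$ at $0$ with $\gamma'(0)\neq0$. A state from which there is no trade curve is a *trade optimum* (TO). One from which there is no directed trade curve is a TO$^+$. Thus LPO $\Rightarrow$ TO $\Rightarrow$ TO$^+$.

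We write $x\in\theta$ if $\sum_i\lambda_i\,\mathrm Du_i(x)=0$ for some $\lambda_1,\dots,\lambda_p>0$, and we put

$$U_x^{(k)}=\{z\in\Omega\mid u_j(z)=u_j(x)\text{ for all }j\ne k\}.$$

Our hypothesis on an interior state $x$ is the following.

**(I)** Any $p-1$ of $\mathrm Du_1(x),\dots,\mathrm Du_p(x)$ are linearly independent.

It lets us fix vectors $v_1,\dots,v_p$ with

$$\mathrm Du_i(x)v_j=1\qquad\text{whenever } i\ne j. \tag{$*$}$$

Thus a small move along $v_j$ benefits everyone except possibly person $j$.

*Remark.* Under the exchange axioms $A_n$ of Simon and Titus, $u_i(x)=\bar u_i(x^i)$ with $\mathrm D\bar u_i(x^i)\ne0$ at interior states. Then (I) always holds. Indeed, the holdings of any $p-1$ persons can be varied independently, with the remaining person absorbing the difference.

Their weaker axioms $A_n'$ ask only that no $\mathrm Du_i(x)$ vanish and that $\mathrm Du(x)$ have rank at least $p-1$. For $x\in\theta$ this also gives (I), since the linear relations among the differentials are then the multiples of one relation with no zero coefficient. So the only part of their Theorems 7 and 10 for which we ask more than $A_n'$ is the assertion that an LPO lies in $\theta$. Their arguments use (I) as well, and Example 1 shows that this assertion is false under $A'_n$ alone.

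## 3. First-order theory: A necessary condition

**Proposition 1.** *Let $u$ be $C^1$. If $x$ is an interior LPO satisfying* (I), *then $x\in\theta$.*

*Proof.* No vector $v$ has $\mathrm Du_i(x)v>0$ for all $i$, since $x+tv$ would be preferred to $x$ for small $t>0$. This has two consequences. First, $\mathrm Du(x)$ is not onto, so $\sum\lambda_i\,\mathrm Du_i(x)=0$ for some $\lambda\neq0$. Second, by $(*)$, each number $d_j=\mathrm Du_j(x)v_j$ is at most $0$. Evaluating the relation at $v_j$ gives

$$(1-d_j)\lambda_j=\lambda_1+\dots+\lambda_p .$$

So every $\lambda_j$ has the sign of the right-hand side, which is non-zero because $\lambda\ne0$. ∎

## 4. Characterization of LPO: One maximization

**Theorem 1** (Simon and Titus, Theorem 7). *Let $u$ be $C^1$ and let $x$ be an interior state satisfying* (I). *The following are equivalent:*

(1) *$x$ is an LPO.*

(2) *$x\in\theta$, and $u_k\mid U_x^{(k)}$ has a weak local maximum at $x$ for every $k$.*

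(3) *$x\in\theta$, and $u_k\mid U_x^{(k)}$ has a weak local maximum at $x$ for some $k$.*

*Proof.* A point of $U_x^{(k)}$ at which $u_k$ exceeds $u_k(x)$ is preferred to $x$. With Proposition 1, this gives (1) ⇒ (2). The implication (2) ⇒ (3) is immediate.

Assume (3). Translate so that $x=0$ and $u(x)=0$, scale the positive multipliers so that $\lambda_k=1$, and choose a norm in which every $|v_j|<1$. For small $r>0$, the ball $B=\{|z|\le2r\}$ lies in the interior of $\Omega$, and each $z\in B$ satisfies:

(a) $\mathrm Du_i(z)v_j>|v_j|$ whenever $i\ne j$, by $(*)$ and continuity;

(b) $\sum\lambda_iu_i(z)<r$, because this sum is $o(|z|)$;

(c) $u_k(z)\le0$ if $z\in U_x^{(k)}$, by (3).

Consider the set

$$Q=\{z\in B\mid u_i(z)\ge0\text{ for all }i,\ \text{ and }\ |z|\le r+u_k(z)\}.$$

It is compact and contains $0$. By (b), $u_k<r$ on $Q$, so $Q$ lies in the interior of $B$.

*Every maximum point $z$ of $u_k\mid Q$ lies in $U_x^{(k)}$.* Otherwise $u_j(z)>0$ for some $j\ne k$. Let $z'=z+tv_j$ with $t>0$ small. Then $z'\in B$ and $u_j(z')>0$, and (a) gives

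$$u_i(z')>u_i(z)+|z'-z|\qquad\text{for all } i\ne j .$$

The case $i=k$ yields $|z'|\le|z|+|z'-z|<r+u_k(z')$. Hence $z'\in Q$ and $u_k(z')>u_k(z)$, a contradiction.

By (c), the maximum of $u_k$ on $Q$ is therefore at most $0$. But $u_k\ge0$ on $Q$. So $u_k$ vanishes on $Q$, and *every* point of $Q$ is a maximum point and lies in $U_x^{(k)}$. Thus $u=0$ on $Q$. A state $z$ preferred to $x$ with $|z|\le r$ would be a point of $Q$ with $u(z)\neq0$, so there is none. ∎

The theorem makes no assumption on the signs of marginal utilities, so we may apply it after reversing some persons' preferences. This gives a criterion that does not mention $\theta$.

**Corollary 1** (Simon and Titus, Theorem 8). *Let $u$ be $C^1$ and let $x$ be an interior state satisfying* (I). *Suppose that every $u_i\mid U_x^{(i)}$ has a weak local maximum at $x$, and that some $u_k\mid U_x^{(k)}$ is not constant near $x$. Then $x$ is an LPO.*

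*Proof.* The Lagrange multiplier rule says that, at a local maximum subject to equality constraints with independent differentials, the differential of the objective is a linear combination of those of the constraints. So $\sum\lambda_i\,\mathrm Du_i(x)=0$ with $\lambda_k=1$. By (I), no $\lambda_i$ is zero.

Suppose some $\lambda_j<0$, and put $\tilde u_i=-(\operatorname{sign}\lambda_i)\,u_i$. This preserves (I) and the sets $U_x^{(i)}$, and $\sum|\lambda_i|\,\mathrm D\tilde u_i(x)=0$. Since $\tilde u_j=u_j$, the mapping $\tilde u$ satisfies (3) of Theorem 1, and hence (2). So both $u_k$ and $\tilde u_k=-u_k$ have weak local maxima on $U_x^{(k)}$ at $x$, contrary to the choice of $k$.

Therefore $x\in\theta$, and Theorem 1 applies to $u$. ∎

## 5. Second-order theory: Non-degenerate states

**Definition.** Let $u$ be $C^2$ and let $x\in\theta$ be an interior state satisfying (I). The positive multipliers $\lambda_i$ are then unique up to scale. Put $K_x=\ker \mathrm Du(x)$, and let $F_x^2$ be the restriction of $\sum\lambda_i\,\mathrm D^2u_i(x)$ to $K_x\times K_x$. We call $x$ *non-degenerate* if this bilinear form is non-degenerate.

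The next statement refers to the manifold structure of $U_x^{(k)}$, so here we do use the implicit function theorem. It says that the common level set of $C^n$ functions with independent differentials at $x$ is, near $x$, a $C^n$ submanifold whose tangent space at $x$ is the intersection of their kernels.

**Theorem 2** (Simon and Titus, Theorem 10). *Let $u$ be $C^n$ with $n\geq2$, and let $x\in\theta$ be a non-degenerate interior state satisfying* (I). *The following are equivalent:*

(1) *$F_x^2$ is negative definite.*

(2) *The Hessian of each $u_k\mid U_x^{(k)}$ at $x$ is negative definite.*

(3) *Each $u_k\mid U_x^{(k)}$ has a non-degenerate local maximum at $x$.*

(4) *$x$ is an LPO.*

(5) *$x$ is a TO.*

(6) *$x$ is a TO$^+$.*

*Proof.* Take $u(x)=0$, put $L=\sum\lambda_iu_i$, and fix $k$. Since $\mathrm Du_k(x)$ is a combination of the other differentials, the tangent space of $U_x^{(k)}$ at $x$ is $K_x$. Parametrize $U_x^{(k)}$ near $x$ by a $C^n$ map $\psi$, defined near $0$ in $K_x$, with $\psi(0)=x$ and with $\mathrm D\psi(0)$ the inclusion. We have $\lambda_k\,u_k\circ\psi=L\circ\psi$ and $\mathrm DL(x)=0$, so the chain rule gives

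$$\mathrm D(u_k\circ\psi)(0)=0,\qquad \lambda_k\,\mathrm D^2(u_k\circ\psi)(0)=F_x^2 .$$

Hence (1), (2) and (3) are equivalent. Theorem 1 gives (3) ⇒ (4), and the definitions give (4) ⇒ (5) ⇒ (6).

If (1) fails, non-degeneracy provides $v\in K_x$ with $F_x^2(v,v)>0$. Along $\gamma(t)=\psi(tv)$, the function $u_k$ has first derivative zero and second derivative positive at $t=0$. It therefore increases strictly for small $t\ge0$, while the other utilities stay constant. Since $\gamma'(0)=v\neq0$, this is a directed trade curve, and (6) fails. ∎

## 6. Limits of the characterization

*Example 1.* Condition (I) cannot be replaced by the rank condition of $A_n'$. Let $p=3$, let $y_1,y_2,\dots$ be affine coordinates centered at an interior state $x$, and put

$$u=(y_1,\ -y_1-y_2^2,\ y_2).$$

No $\mathrm Du_i$ ever vanishes, and $\mathrm Du$ has rank $2$ everywhere. If all $u_i\ge0$, then $y_1=y_2=0$ and so $u=0$. Hence $x$ is an LPO. But the only relations among the $\mathrm Du_i(x)$ are the multiples of $(1,1,0)$, so $x\notin\theta$.

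*Example 2.* Theorem 9 of Simon and Titus asserts in particular that, if there is a trade curve from an interior state $x\in\theta$, then there is one in every $U_x^{(k)}$. Their Corollary 2 concludes that such a state is a TO if no $U_x^{(k)}$ carries a trade curve from it. The proof of Theorem 2 confirms both assertions for $C^2$ utilities at non-degenerate states. In general both fail, even for $C^\infty$ utilities in the Edgeworth box.

Let $p=c=2$ and $a=(1,1)$. Write the first person's holding as $(\frac12+\xi,\frac12+\eta)$, and let $x$ be the state $\xi=\eta=0$. Define

$$f(\xi)=\int_0^\xi e^{-1/s^2}\sin^2(1/s)\,\mathrm ds,\qquad g(\xi)=1+\int_0^\xi e^{-1/s^2}\cos(1/s)\,\mathrm ds .$$

Both functions are $C^\infty$. The function $f$ is strictly increasing with $f(0)=0$, and $g>0$ on $[-\frac12,\frac12]$. Put

$$u_1=f(\xi)+\eta,\qquad u_2=f(\xi)-g(\xi)\eta .$$

Each utility is a function of its owner's holding and has no critical point, so the exchange axioms hold. Also $\mathrm Du_1(x)+\mathrm Du_2(x)=0$, so $x\in\theta$. Both utilities increase strictly along $t\mapsto(t,0)$. Thus $x$ is not a TO.

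The sets $U_x^{(1)}$ and $U_x^{(2)}$ are the graphs $\eta=f/g$ and $\eta=-f$. On them, $u_1$ and $u_2$ respectively become the following functions of $\xi$:

$$h_1=f\cdot(1+1/g),\qquad h_2=f\cdot(1+g).$$

At $\xi=1/(m\pi)$, for $m=1,2,\dots$, we have $f'=0$ and $f>0$, while $g'$ has sign $(-1)^m$. At these points $h_1'=-fg'/g^2$ and $h_2'=fg'$. So neither $h_k$ is increasing on any interval $[0,\delta)$.

Suppose there were a trade curve from $x$ in $U_x^{(k)}$, with first coordinate $\xi(t)$. Then $h_k(\xi(t))$ would increase strictly from $0$. The continuous function $\xi(t)$ would be injective and, since $h_k$ has the sign of $\xi$, positive for $t>0$. It would therefore be increasing, and $h_k$ would be increasing on some $[0,\delta)$, a contradiction. So neither $U_x^{(1)}$ nor $U_x^{(2)}$ carries a trade curve from $x$.

## References

Bishop, E. and R.R. Phelps, 1963, The support functionals of a convex set, in: V. Klee, ed., Convexity, Proceedings of Symposia in Pure Mathematics 7 (American Mathematical Society, Providence, R.I.) 27–35.

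Drusvyatskiy, D. and A.S. Lewis, 2014, Optimality, identifiability, and sensitivity, Mathematical Programming 147, 467–498; arXiv:1207.6628.

Ekeland, I., 1974, On the variational principle, Journal of Mathematical Analysis and Applications 47, 324–353.

Lewis, A.S. and T. Tian, 2022, Identifiability, the KL property in metric spaces, and subgradient curves, arXiv:2205.02868.

McShane, E.J., 1973, The Lagrange multiplier rule, American Mathematical Monthly 80, 922–925.

Simon, C.P. and C. Titus, 1975, Characterization of optima in smooth Pareto economic systems, Journal of Mathematical Economics 2, 297–330.

Smale, S., 1973, Global analysis and economics I, Pareto optimum and a generalization of Morse theory, in: M. Peixoto, ed., Dynamical systems (Academic Press, New York) 531–544.
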